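# A SUBCUBIC TWO-STEP METHOD TO SOLVE CONTRACTIVE ABSOLUTE VALUE EQUATIONS EXACTLY

Claude

*Autonomous unpublished manuscript*

*We give a deterministic algorithm that solves the absolute value equation $Ax-|x|=b$, with $n$ unknowns and $\ell$-bit integer data, exactly in $n^{2.73}\,\mathrm{poly}(\ell)$ bit operations when the singular values of $A$ are at least a fixed number greater than 1. All earlier bounds known to us are at least cubic in $n$. The first step of the algorithm is a thresholded fixed point iteration, and the second is a Newton correction with a rarely updated Jacobian. No nondegeneracy is assumed. The same bound holds for positive definite linear complementarity problems of bounded condition number, and for Markov decision processes and turn-based stochastic games with a fixed discount factor and a bounded number of actions per state. The algorithm uses fast matrix multiplication.*

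**Keywords:** Absolute value equation, Fixed point method, Generalized Newton method, Bit complexity, Stochastic games.

**MSC2020:** 90C33, 65H10, 68Q25, 90C40.

## 1. Introduction

The absolute value equation (AVE) is the system

$$Ax-|x|-b=0, \tag{1}$$

where $A$ is an $n\times n$ matrix and $|\cdot|$ acts componentwise. It is equivalent to the linear complementarity problem and is NP-hard, but it has a unique solution when the singular values of $A$ exceed 1 [13,10]. Its two basic solvers are the fixed point method [16] and the generalized Newton method [12,8]. Esmaeili, Mirzapour and Mahmoodabadi [5] joined them, with the Newton step written in residual form, in order to reach high accuracy for large $n$ with few matrix inversions. They observed a gain in experiments, and their analysis gives linear convergence for $\|A^{-1}\|<1/4$. This leaves open whether a combination of the two steps has a better worst-case bound than is known for either. We study the question at the highest accuracy, the exact solution, and we count bit operations.

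For dense integer data the known bounds are cubic or worse. The solution has about $n$ digits per component, and components can be exponentially small. The fixed point method gains a bounded number of digits for $n^2$ operations. Its cost is therefore cubic even when all numbers are kept short by iterative refinement, as in [4,20]. For $\|A^{-1}\|_\infty<1/2$, the Newton method needs at most $n+1$ linear solves [15], and signed Gaussian elimination needs $O(n^3)$ arithmetic operations [14]. See [1] for recent bounds on single sign flips. For dense discounted Markov decision processes and games, we likewise know of no subcubic bound on the bit cost of exact solution; see [19,23,9,7].

Linear systems can be solved exactly in subcubic time by Storjohann's high-order lifting [18], which jumps over many digits at once. This does not apply directly to (1), because every digit may reveal a new sign and thereby change the linear system.

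In Sect. 2 we overcome this difficulty and obtain the bound $n^{2.73}\,\mathrm{poly}(\ell)$. The main hypothesis is that a splitting iteration contracts by a fixed factor, in a norm that is within a fixed factor of some $p$-norm. The key fact is that a thresholded fixed point iteration can involve many nonlinear terms only when the signs of a set of large total weight are being revealed, which cannot happen often. Besides lifting, we use three known ideas: soft thresholding with decreasing thresholds [3,22], on-line multiplication [6], and delayed low-rank updates of an inverse [17,2]. In Sect. 3 we apply the result to (1), to complementarity problems and to games.

## 2. The two-step lifting algorithm

We treat the more general equation $f(x)=0$, together with a splitting iteration $F$:

$$f(x)=Ax-B|x|-b,\qquad F(x)=x-M^{-1}f(x). \tag{2}$$

The first step of [5] is the case $B=I$, $M=A$.

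**Assumption (C).** *The matrices $A,B,M$ and the vector $b$ are integral, and $M$ is nonsingular. Their entries, and those of $M^{-1}$, are at most $2^\ell$ in absolute value. For some $p\in[1,\infty]$, $\Lambda\ge1$, $\gamma\in(0,1)$ and some norm $\|\cdot\|_*$, all $x,x'$ satisfy*

$$\|x\|_p\le\|x\|_*\le\Lambda\|x\|_p,\qquad \|F(x)-F(x')\|_*\le\gamma\|x-x'\|_* .$$

The algorithm is given $M$ and rational values of $p,\Lambda,\gamma$ (or $p=\infty$), but not the norm. We may take $1-\gamma$ to be a power of $1/2$.

By the contraction principle there is a unique solution $x^*$, and $\|x^*\|_\infty\le\Lambda n^24^\ell/(1-\gamma)$. Multiplying $A,B,M$ by a power of two divides $x^*$ by that power and preserves the contraction. So we assume $\|x^*\|_\infty\le3/4$.

Write $D(x)=\mathrm{diag}(\mathrm{sign}(x))$, and let $\mathcal D$ be the set of diagonal matrices with entries in $[-1,1]$. For $\Theta\in\mathcal D$ put

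$$J(\Theta)=A-B\Theta,\qquad R=M^{-1}B,\qquad H(\Theta)=I-M^{-1}J(\Theta)=H(0)+R\Theta .$$

The algorithm produces $x^*$ digit by digit in base 4. After $t$ digits it has an integer vector $y^t$ such that

$$e^t=4^tx^*-y^t\quad\text{satisfies}\quad\|e^t\|_\infty\le3/4. \tag{3}$$

If $y_i^t\ne0$, then $y^t_i$ has the sign of $x_i^*$ and $4^t|x_i^*|\ge1/4$, so $y_i^{t+1}\neq0$. Thus the nonzero entries of $D_t=D(y^t)$ are correct signs, and they never change. The scaled residual

$$r^t=4^tb-Ay^t+B|y^t|=Ae^t-B\,(4^t|x^*|-|y^t|) \tag{4}$$

is an integer vector with $\|r^t\|_\infty\le\|A\|_\infty+\|B\|_\infty$.

The algorithm also keeps an earlier sign matrix $\bar D=D_{t'}$, $t'\le t$. Let $U=\{i:\bar D_{ii}=0\}$, and put

$$\bar J=J(\bar D),\qquad \bar H=H(\bar D),\qquad G=\bar J^{-1}B,\qquad h^t=\bar J^{-1}r^t .$$

The inverse exists by (8) below, and $h^t$ is a Newton correction with an old Jacobian. Define $\psi$ componentwise by

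$$\psi(z)_i=\begin{cases}0,& i\notin U,\\ (D_t)_{ii}z_i,& i\in U,\ y_i^t\ne0,\\ |z_i|,& y_i^t=0.\end{cases}$$

Then $4^t|x^*|-|y^t|=\bar De^t+\psi(e^t)$, and (4) becomes

$$e^t=h^t+G\psi(e^t). \tag{5}$$

Let $S_\tau(z)_i=\mathrm{sign}(z_i)\max\{|z_i|-\tau,0\}$ denote soft thresholding. Set $K=\lceil n^{0.725}\rceil$, and let $s$ be a power of two in $[n^{0.275},2n^{0.275}]$. The parameters $L,N,K',\eta,\tau_k$ are fixed after Lemma 2.1.

**Algorithm 2.1. Two-Step Lifting Algorithm**

**Initializing:** Set $y^0=0$ and $\bar D=0$, and open a block of digits by computing $h^0$. Carry out the following steps for $t=0,\dots,L-1$.

**First Step:** Obtain $h^t$ to low precision. In low precision, compute

$$z^k=h^t+\sum_{j<k}\bar H^{k-1-j}Ru^j,\qquad u^k=\psi(S_{\tau_k}(z^k)),\qquad k=0,\dots,N, \tag{6}$$

and then $\tilde e=h^t+Gu^N$. *Reject* the attempt as soon as some $u^k$ has more than $K'$ nonzero entries, or if at the end $\|u^N-\psi(\tilde e)\|_\infty>\eta$. After a rejection, repeat the computation with all $\tau_k=0$ and with no tests. Set
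$$y^{t+1}=4y^t+\mathrm{round}(4\tilde e).$$

**Second Step:** If there was a rejection, or if $D_{t+1}-\bar D$ has more than $K$ nonzero entries, *update* by setting $\bar D=D_{t+1}$. After an update, or when the current block contains $s$ digits, open a new block. To open it, compute $r^{t+1}$ exactly and $h^{t+1}$ to about $s$ digits.

**Output:** Recover $x^*$ from $4^{-L}y^L$ by continued fractions.

During the run only the digits and signs of $y^t$ are stored. The precisions are specified in the proofs. We begin with a lemma that reduces every $p$ to a finite exponent.

**Lemma 2.1.** *There are a finite $q\geq1$, a number $\beta<1$, and weights $\mu_i\ge1$ with $\sum_i\mu_i\le2n$, such that the norm $\|x\|=(\sum_i\mu_i|x_i|^q)^{1/q}$ satisfies*

$$\|H(\Theta_k)\cdots H(\Theta_1)\|\le\Lambda\beta^k\qquad(k\ge0,\ \Theta_j\in\mathcal D). \tag{7}$$

*If $p<\infty$, one can take $q=p$ and $\beta=\gamma$. If $p=\infty$, then $q$ and $\beta$ depend only on $\Lambda$ and $\gamma$.*

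*Proof.* On the orthant with sign matrix $D$, the map $F$ is affine with linear part $H(D)$. Hence $\|H(D)\|_*\le\gamma$, and by convexity the same holds for all $\Theta\in\mathcal D$. A product of $k$ such matrices therefore has $p$-norm at most $\Lambda\gamma^k$. For $p<\infty$ take $\mu_i=1$.

Let $p=\infty$ and $V=|H(0)|+|R|$. Since $R=(H(I)-H(-I))/2$, we have $\|V\|_\infty\le2\Lambda$. Define

$$\mu^T=\mathbf 1^T\sum_{j\ge0}\bigl(V/(4\Lambda)\bigr)^j .$$

Then $\mu_i\ge1$, $\sum_i\mu_i\le2n$ and $\mu^TV\le4\Lambda\mu^T$. As $|H(\Theta)|\le V$, each $H(\Theta)$ has norm at most $4\Lambda$ on $L_1(\mu)$. By the Riesz–Thorin theorem, a product of $k$ factors has norm at most $(4\Lambda)^{k/q}(\Lambda\gamma^k)^{1-1/q}$ on $L_q(\mu)$. Choose an integer $q$ and a rational $\beta$ with $(4\Lambda)^{1/q}\gamma^{1-1/q}\le\beta<1$. □

From now on $\|\cdot\|$ is this norm, and $\mu(T)=\sum_{i\in T}\mu_i$. The weights appear only in the analysis. Put $\delta=1-\beta$ and $\Gamma=\Lambda^2/\delta$. From (7) and the Neumann series,

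$$\|x\|_\infty\le\|x\|\le2n\|x\|_\infty,\qquad \|R\|\le\Lambda,\qquad \|J(\Theta)^{-1}B\|=\|(I-H(\Theta))^{-1}R\|\le\Gamma . \tag{8}$$

We regard $q$ and $\Lambda$ as constants. The notation $\tilde O$ hides factors polynomial in $\ell$, $\log n$ and $1/\delta$.

Let $\kappa\ge\max\{n,2\}$ be a power of two that bounds $\|A\|_\infty+\|B\|_\infty$, and also the 2-norms and $\infty$-norms of $M$, of every $J(\Theta)$, and of their inverses. Since $J(\Theta)^{-1}=(I-H(\Theta))^{-1}M^{-1}$, we can take $\log\kappa=\tilde O(1)$. Let $L$ be the least integer with $4^L\ge2\kappa^{2n}$, so that $L=\tilde O(n)$. Set

$$\theta=\frac{1+\beta}2,\qquad \sigma_k=n\theta^k,\qquad \eta=\frac1{64n\Gamma},\qquad K'=\bigl(1+(12\Lambda\Gamma)^q\bigr)K .$$

Let $N$ be the least integer with $29\Lambda\Gamma^2\sigma_N\le\eta$, and put $\varepsilon=\sigma_N$. Then $N$ and $\log(1/\varepsilon)$ are $\tilde O(1)$. Finally, let $\tau_k$ be a power of two with

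$$\sigma_k\le K^{1/q}\tau_k\le2\sigma_k .$$

"Low precision" means that each computed $z^k$, and the computed $\tilde e$, differs from the right-hand side of its defining formula by at most $\varepsilon$ in norm. The vector $u^k$ is obtained exactly from the computed $z^k$.

**Proposition 2.1.** *Suppose that (3) holds up to time $t$, and let*

$$T_t=\{i\in U:\ 4^t|x_i^*|\ge\varepsilon/(2n)\}.$$

*Then the First Step gives $\|\tilde e-e^t\|_\infty\le1/16$, so that (3) holds at time $t+1$. If $\mu(T_t)\le K$, there is no rejection.*

*Proof.* Write $e=e^t$, $h=h^t$ and $T=T_t$. Let $g^k$ be the sum in (6), so that $z^k=h+g^k+\zeta^k$ with $\|\zeta^k\|\le\varepsilon$. Put $g^*=e-h=G\psi(e)$ and $w^k=g^k-g^*$. Then

$$g^{k+1}=\bar Hg^k+Ru^k,\qquad g^*=\bar Hg^*+R\psi(e),\qquad z^k-e=w^k+\zeta^k .$$

Each component of $\psi\circ S_{\tau_k}$ is a 1-Lipschitz function of one variable and vanishes outside $U$. Hence

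$$u^k-\psi(e)=\Theta_k(z^k-e)+\xi^k,\qquad \xi^k=\psi(S_{\tau_k}(e))-\psi(e). \tag{9}$$

Here $\Theta_k\in\mathcal D$, both $\Theta_k$ and $\xi^k$ are supported on $U$, and $|\xi_i^k|\le\min\{|e_i|,\tau_k\}$. In particular $\bar D+\Theta_k\in\mathcal D$, and

$$w^{k+1}=H(\bar D+\Theta_k)w^k+R(\Theta_k\zeta^k+\xi^k),\qquad \|w^0\|\le2n\Gamma . \tag{10}$$

Suppose first that $\mu(T)\le K$. For $i\in U\setminus T$, (3) forces $y_i^t=0$, so $|e_i|<\varepsilon/(2n)$. Thus the restriction of $e$ to $U\setminus T$ has norm at most $\varepsilon$, and

$$\|\xi^k\|\le K^{1/q}\tau_k+\varepsilon\le3\sigma_k\qquad(k\le N).$$

We unroll (10), and use (7) and $\theta-\beta=\delta/2$:

$$\|w^k\|\le2n\Lambda\Gamma\beta^k+4\Lambda^2\sum_{j<k}\beta^{k-1-j}\sigma_j\le(2\Lambda\Gamma+8\Gamma)\sigma_k .$$

Therefore

$$\|z^k-e\|\le11\Lambda\Gamma\sigma_k . \tag{11}$$

The restriction of $z^k$ to $U\setminus T$ then has norm at most $12\Lambda\Gamma K^{1/q}\tau_k$. At most $(12\Lambda\Gamma)^qK$ of its entries can exceed $\tau_k$ in absolute value. Since $|T|\le\mu(T)\le K$, the vector $u^k$ has at most $K'$ nonzero entries.

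By (9) and (11), followed by (5) and (8),

$$\|u^N-\psi(e)\|\le14\Lambda\Gamma\varepsilon,\qquad \|\tilde e-e\|\le15\Lambda\Gamma^2\varepsilon . \tag{12}$$

So $\|u^N-\psi(\tilde e)\|\le29\Lambda\Gamma^2\varepsilon\le\eta$, and there is no rejection.

Now let $T$ be arbitrary. If the computation is repeated with zero thresholds, then $\xi^k=0$. The estimates (11) and (12) still hold, and they give $\|\tilde e-e\|\le\eta\le1/16$.

If instead the attempt is accepted, put $\hat e=h+Gu^N$. For some $\Theta\in\mathcal D$ supported on $U$, (5) gives

$$\bar J(\hat e-e)=B(u^N-\psi(e))=B(u^N-\psi(\hat e))+B\Theta(\hat e-e).$$

Thus $\hat e-e=J(\bar D+\Theta)^{-1}B(u^N-\psi(\hat e))$. The acceptance test and (8) yield

$$\|\tilde e-e\|\le\Gamma(2n\eta+\varepsilon)+\varepsilon\le1/16 .$$

In either case $e^{t+1}=4e-\mathrm{round}(4\tilde e)$ has $\infty$-norm at most $1/4+1/2$. □

Hence (3) holds for all $t$, and every digit lies in $\{-3,\dots,3\}$. We next show that the expensive events are rare.

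**Proposition 2.2.** *Algorithm 2.1 makes $\tilde O(n/K)$ rejections and updates.*

*Proof.* Each rejection has $\mu(T_t)>K$. Fix an index $i$. The inequalities $\varepsilon/(2n)\le4^t|x_i^*|<1$ hold for at most $1+\log_4(2n/\varepsilon)$ values of $t$. If a rejection occurs when $4^t|x_i^*|\ge1$, then $y_i^{t+1}\ne0$, and the ensuing update removes $i$ from $U$ permanently. So $i$ belongs to $T_t$ for at most $2+\log_4(2n/\varepsilon)$ rejections.

Summing with the weights $\mu_i$, we find at most $2n(2+\log_4(2n/\varepsilon))/K$ rejections. Every other update removes more than $K$ indices from $U$. □

It remains to supply $h^t$ at an average cost well below $n^2$ per digit. Let $\omega(a)$ be the exponent of matrix multiplication with dimensions $n,n,n^a$, in any order. This function is convex, and [11] gives

$$\omega(0.3)=2,\qquad \omega(0.7)<2.16,\qquad \omega(0.75)<2.19,\qquad \omega(1)<2.38.$$

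In particular $\omega(0.725)<2.175$. With fast integer multiplication, a product with dimensions $n,n,m$ and $k$-bit entries therefore costs

$$\tilde O(n^{2.001}k)\ \ (m\le s),\qquad \tilde O(n^{2.175}k)\ \ (m\le K),\qquad \tilde O(n^{2.38}k)\ \ (m\le n) \tag{13}$$

bit operations, for $k=\tilde O(n)$. Larger products are cut into pieces of these shapes.

The next lemma is a numerical form of high-order lifting [18]. We include a proof of the version that we need.

**Lemma 2.2.** *Let $J$ be an integer matrix such that the 2-norms and $\infty$-norms of $J$ and $J^{-1}$ are at most $\kappa$. Let $2\le k=\tilde O(n)$. After $\tilde O(n^{2.38})$ bit operations of preprocessing, the following holds. For any integer $n\times m$ matrix $Y$ with entries bounded by $\kappa$, the entries of $J^{-1}Y$ can be computed to within $2^{-k}$ using $O(\log k)$ products with dimensions $n,n,O(mk)$ and $O(\log\kappa)$-bit entries, and $\tilde O(nmk)$ further bit operations.*

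*Proof.* The eigenvalues of the symmetric matrix $C=I-\kappa^{-2}J^TJ$ lie in $[0,1-\kappa^{-4}]$, and

$$J^{-1}=\kappa^{-2}\prod_{i\ge0}\bigl(I+C^{2^i}\bigr)J^T .$$

Each squaring at most triples a small error, and each factor has 2-norm at most 2. So $O(\log\kappa)$ factors, computed with $O(\log\kappa)$ bits, give a matrix $X$ with $\|X-J^{-1}\|_\infty\le\kappa^{-3}/4$.

For an integer matrix $V$ with entries bounded by $\kappa^3$, put

$$Q(V)=\mathrm{round}(XV),\qquad \rho(V)=V-JQ(V).$$

The entries of $J^{-1}\rho(V)$ are bounded by $3/4$, so those of $\rho(V)$ are bounded by $\kappa$. If $J^{-1}V$ is integral, it equals $Q(V)$. Write $V\equiv V'$ when $J^{-1}(V-V')$ is integral. Then $\rho(V)\equiv V$. Moreover, $W\equiv2^aI$ implies $WV\equiv2^aV$ for every integer matrix $V$.

In the preprocessing, compute $X$ and the matrices $W_0=\rho(2I)$ and $W_{i+1}=\rho(W_i^2)$ for $i<\log_2k$. By induction, $W_i\equiv2^{2^i}I$. Given $Y$, compute

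$$Y_0=\rho(Y),\qquad Y_{j+2^i}=\rho(W_iY_j)\quad(0\le j<2^i),$$

treating all $j$ together for each $i$. Then $Y_j\equiv2^jY$. Hence the matrices $Z_j=J^{-1}(2Y_j-Y_{j+1})$ are integral, and one more product finds them all as $Q(2Y_j-Y_{j+1})$. Finally,

$$J^{-1}Y=Q(Y)+\sum_{j<k}2^{-j-1}Z_j+2^{-k}J^{-1}Y_k ,$$

and the entries of the last term are bounded by $2^{-k}$. □

Put $\varepsilon'=\varepsilon/(4n(1+\log_2s))$. For the current $\bar D$ the algorithm stores three things:

- the preprocessing of Lemma 2.2 for $\bar J$;
- the matrices $\bar H^jR$, $j<N$, to $\tilde O(1)$ bits;
- a matrix $\tilde G$ with $\|\tilde G-G\|_\infty\le\varepsilon'4^{-s}/4$.

**Lemma 2.3.** *These data can be maintained in $\tilde O(n^{2.725})$ bit operations in total.*

*Proof.* We recompute the first two items at each update. Lemma 2.2, applied to $M$, gives $\bar H$ and $R$ to $\tilde O(1)$ bits, and we then multiply $N$ times. By (7), each error made in this process is amplified by at most $\Lambda$. The cost is $\tilde O(n^{2.38})$ per update, hence $\tilde O(n^{2.655})$ in total by Proposition 2.2.

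By Lemma 2.2 and (13), any $m$ columns of $G$ can be computed to $\tilde O(s)$ bits at cost

$$\tilde O\bigl(s\lceil m/K\rceil n^{2.175}\bigr). \tag{14}$$

Initially we compute all columns, with error at most $\varepsilon''=\varepsilon'4^{-s}/(4\kappa^2(n+1))$ in the $\infty$-norm.

Suppose that an update adds to $\bar D$ a matrix $\Delta$ with $m\ge1$ nonzero entries. For $J'=\bar J-B\Delta$ and $G'=J'^{-1}B$ we have

$$J'^{-1}\bar J=I+G'\Delta,\qquad G'=(I+G'\Delta)G .$$

Compute the $m$ nonzero columns of $G'\Delta$ afresh. Then form $\tilde G'=(I+G'\Delta)\tilde G+E$, where the new error satisfies $\|E\|_\infty\le\varepsilon''$. Both operations need $\tilde O(s)$ bits and have cost (14). The errors satisfy

$$J'(\tilde G'-G')=\bar J(\tilde G-G)+J'E .$$

There are at most $n$ updates with $m\geq1$, so at all times $\|\tilde G-G\|_\infty\le(n+1)\kappa^2\varepsilon''$, as required.

The values of $m$ sum to at most $n$. By Proposition 2.2, the costs (14) sum to $\tilde O(s(n/K)n^{2.175})=\tilde O(n^{2.725})$. □

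**Lemma 2.4.** *Given these data, every $h^t$ can be computed when it is needed, with error at most $\varepsilon/2$ in norm, in $\tilde O(n^{2.726})$ bit operations in total.*

*Proof.* For $1\le m\le t$ let $a=y^t-4^my^{t-m}$. This vector is formed from the last $m$ digits, so $\|a\|_\infty<4^m$. Since $D_ty^t=|y^t|$ and $D_ty^{t-m}=|y^{t-m}|$, we have

$$r^t=4^mr^{t-m}-J(D_t)a. \tag{15}$$

If $t-m$ and $t$ lie in the same block, multiplication by $\bar J^{-1}$ gives

$$h^t=4^mh^{t-m}-a+G(D_t-\bar D)a . \tag{16}$$

The first block starts with $r^0=b$. To open a later block at time $t_0$, we use (15) to obtain $r^{t_0}$ exactly from the residual at the start of the previous block. This needs the product of $J(D_{t_0})$ with at most $s$ digit vectors. Lemma 2.2 then gives $h^{t_0}$ with $\infty$-error at most $\varepsilon'4^{-s}$.

By (13), opening a block costs $\tilde O(n^{2.001})$. There are $L/s+\tilde O(n/K)=\tilde O(n^{0.725})$ blocks, so all openings cost $\tilde O(n^{2.726})$.

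Inside a block write $t=t_0+j$ with $1\le j<s$. Let $m(j)$ be the largest power of two dividing $j$, and put $m(0)=s$. We evaluate (16) with $m=m(j)$, using the stored approximation of $h^{t-m}$, and allow a new $\infty$-error of $\varepsilon'4^{-m}$. Since $2m\le s$, the matrix $\tilde G$ is accurate enough. Only the leading $\tilde O(m)$ bits of the stored numbers are read. The matrix $D_t-\bar D$ has at most $K$ nonzero entries, so the evaluation costs $\tilde O(nKm)$.

Let $b(j)$ be the number of ones in the binary expansion of $j$. We have $m(j-m(j))\ge2m(j)$ and $b(j-m(j))=b(j)-1$. By induction, the $\infty$-error of $h^{t_0+j}$ is at most

$$(1+b(j))\,\varepsilon'4^{-m(j)}\le\varepsilon/(4n).$$

By (8) this is the required accuracy.

Finally, $\sum_{j=1}^{k}m(j)\le k(1+\log_2k)$ for every $1\le k<s$. So all evaluations of (16) together cost $\tilde O(LnK)=\tilde O(n^{2.725})$. □

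These estimates combine to give the main result.

**Theorem 2.1.** *Fix $p\in[1,\infty]$, $\Lambda$ and $\gamma<1$. Under Assumption (C), Algorithm 2.1 deterministically computes the exact solution of $Ax-B|x|=b$ in*

$$n^{2.73}\,\mathrm{poly}(\ell)$$

*bit operations. If $p$ is finite, $\gamma$ may be part of the input, and the bound is $n^{2.73}\,\mathrm{poly}(\ell,1/(1-\gamma))$.*

*Proof.* We first bound the cost of (6). Whatever $T_t$ is, we have $\|\xi^k\|\le\|e^t\|\le2n$. Hence (10) and (7) give $\|w^k\|\le5n\Lambda\Gamma$. By induction on $k$, all vectors in the First Step are therefore bounded by a polynomial in $n$ and $1/\delta$, and $\tilde O(1)$ bits of the stored matrices suffice for an error of $\varepsilon/2$. Lemma 2.4 accounts for the remaining $\varepsilon/2$.

An attempt uses $O(N^2)$ products of a stored matrix with a vector having at most $K'$ nonzero entries. It costs $\tilde O(nK)$, so all $L$ attempts cost $\tilde O(n^{2.725})$. A repetition costs $\tilde O(n^2)$, and there are $\tilde O(n^{0.275})$ repetitions by Proposition 2.2. Lemmas 2.3 and 2.4 bound the remaining work in the loop by $\tilde O(n^{2.726})$.

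Since $x^*=J(D(x^*))^{-1}b$, each $x_i^*$ is a fraction with denominator at most $|\det J(D(x^*))|\le\kappa^n$. By (3),

$$|x_i^*-4^{-L}y_i^L|<\frac1{2\kappa^{2n}} .$$

Only one fraction with such a denominator lies this close. The fast continued fraction algorithm finds it in $\tilde O(n)$ bit operations [21].

The total is $\tilde O(n^{2.726})$, and the powers of $\log n$ are absorbed by $n^{0.004}$. For fixed $p,\Lambda,\gamma$ the number $\delta$ is a constant. For finite $p$ we have $q=p$ and $\delta=1-\gamma$, which gives the second statement. □

**Remark 2.1.** *The solution may have zero components, and its nonzero components may lie on $n$ different scales. In all cases the Jacobian changes only $\tilde O(n^{0.275})$ times. The economy of inversions that was measured experimentally in [5] thus has a worst-case counterpart for Algorithm 2.1.*

## 3. Computational consequences

We now verify Assumption (C) for three classes of problems. The results of this section are proved bounds, not timings.

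**Example 3.1.** *Let $A$ and $b$ in (1) have $\ell$-bit integer entries, and let $\|A^{-1}\|_p\le\gamma$ for fixed $p$ and $\gamma<1$. Then (1) is solved exactly in $n^{2.73}\,\mathrm{poly}(\ell)$ bit operations. Given a rational $\alpha\in(0,1]$ such that the singular values of $A$ are at least $1+\alpha$, the cost is $n^{2.73}\,\mathrm{poly}(\ell,1/\alpha)$.*

Take $B=I$, $M=A$ and $\Lambda=1$. Then $F(x)=A^{-1}(|x|+b)$ is a $\gamma$-contraction in the $p$-norm, and the entries of $M^{-1}$ are bounded by 1. Table 1 compares the resulting bound with the earlier ones.

Table 1. *Upper bounds for the exact solution of a dense AVE, with $\ell=O(\log n)$ and fixed $\gamma<1$.*

| Method | Hypothesis | Cost |
|---|---|---|
| Generalized Newton [15], with the solver of [18] | $\lVert A^{-1}\rVert_\infty<1/2$ | $O(n^{3.38})$ bit operations |
| Signed Gaussian elimination [14] | $\lVert A^{-1}\rVert_\infty<1/2$ | $O(n^3)$ arithmetic operations |
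| Fixed point method with iterative refinement | $\lVert A^{-1}\rVert_p\le\gamma$ | $\tilde O(n^3)$ bit operations |
| Algorithm 2.1 | $\lVert A^{-1}\rVert_p\le\gamma$ | $O(n^{2.73})$ bit operations |

**Example 3.2.** *Consider the linear complementarity problem*

$$z\ge0,\qquad w=Qz+c\ge0,\qquad z^Tw=0,$$

*with $\ell$-bit integer data. The matrix $Q$ need not be symmetric. Suppose that a number $\chi$ is given such that, for some $\alpha>0$, we have $u^TQu\ge\alpha\|u\|_2^2$ for all $u$ and $\|Q\|_2\le\chi\alpha$. Then the exact solution is found in $n^{2.73}\,\mathrm{poly}(\ell,\chi)$ bit operations.*

Let $\sigma=Q_{11}$, an integer in $[\alpha,\chi\alpha]$. The usual substitution $z=|x|+x$, $w=\sigma(|x|-x)$ gives

$$(\sigma I+Q)x-(\sigma I-Q)|x|=-c .$$

Take $M=\sigma I+Q$, so that $\|M^{-1}\|_2\le1$. For $v=Mu$ we have $Rv=(\sigma I-Q)u$ and $\|v\|_2\le2\chi\alpha\|u\|_2$. Hence

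$$\|v\|_2^2-\|Rv\|_2^2=4\sigma u^TQu\ge\chi^{-2}\|v\|_2^2 .$$

So Assumption (C) holds with $p=2$, $\Lambda=1$ and $\gamma=1-\chi^{-2}/2$. The symmetric case covers strictly convex quadratic minimization over the nonnegative orthant.

**Example 3.3.** *Consider a turn-based stochastic game with $n$ states, a fixed discount factor $\gamma<1$, and a fixed number $d$ of actions per state. Its value is the solution of*

$$v_i=\operatorname{opt}_{1\le a\le d}\ (c^a+P^av)_i ,$$

*where opt is max or min according to the owner of state $i$, and $\|P^a\|_\infty\le\gamma$. Suppose that the data have $\ell$-bit numerators and a common $\ell$-bit denominator $m$. Then the exact value and optimal strategies are found in $n^{2.73}\,\mathrm{poly}(\ell)$ bit operations. Markov decision processes are the case of one player.*

First let $d=2$. Let $\Sigma$ be diagonal, with entry $1$ at the maximizing states and $-1$ at the others. For $x=(y,z)\in R^{2n}$ put

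$$v=y+\Sigma|z|,\qquad g^a=c^a+P^av,\qquad F(x)=\Bigl(\frac{g^1+g^2}2,\ \frac{g^1-g^2}2\Bigr).$$

At a fixed point, $v$ is the value, and the signs of $z$ select optimal actions. In the norm $\|x\|_*=\max_i(|y_i|+|z_i|)$ we have

$$\|F(x)-F(x')\|_*=\max_a\|P^a(v-v')\|_\infty\le\gamma\|x-x'\|_* .$$

With $M=2mI$, the function $f(x)=M(x-F(x))$ has the form (2) with integer data. So Assumption (C) holds with $p=\infty$ and $\Lambda=2$.

For $d>2$, fix a rational $\lambda\in(0,1)$ with $\lambda^d\ge\gamma$. Introduce vectors $v^1,\dots,v^d$, put $g^a=c^a+P^av^1$, and require

$$v_i^a=\operatorname{opt}\{\lambda^{1-a}g_i^a,\ \lambda v_i^{a+1}\}\quad(a<d),\qquad v_i^d=\lambda^{1-d}g_i^d .$$

This system has $dn$ states, at most two actions per state, and row sums at most $\lambda$ in absolute value. Backward induction gives $v_i^a=\lambda^{1-a}\operatorname{opt}_{a'\ge a}g_i^{a'}$. Hence $v^1$ is the value of the original game, and the choices along each chain give its optimal actions.

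## 4. Conclusion

Fixed point steps and Newton steps can be combined to solve dense absolute value equations exactly in $n^{2.73}\,\mathrm{poly}(\ell)$ bit operations, under Assumption (C) with a fixed contraction factor. To our knowledge this is the first subcubic bound for these equations, and for the complementarity problems and discounted games of Sect. 3.

The result is asymptotic, since it rests on fast rectangular matrix multiplication, and we make no claim about practical speed. The dependence on $1/(1-\gamma)$ is polynomial for finite $p$, but our proof does not give this for $p=\infty$. It remains open whether the dependence can be made logarithmic while the cost stays subcubic, and whether the exponent can be lowered to that of linear systems.
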